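\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Existence of curves with prescribed jets in convex sets and higher derivatives of families of measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $1\leq k\leq\infty$, we characterize the $k$-jets of $C^k$ curves contained in a convex subset of a metrizable locally-convex space. For $k=1,2,\infty$, contact of order $k$ with the set is necessary and sufficient. For the other values of $k$, contact of order $k^2/2$ is sufficient, and this order is optimal in every infinite-dimensional Banach space.

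We apply this to families of positive measures on a manifold. We determine the jets of weakly $C^1$ and $C^2$ families and, in every finite order, those of families with a H\"older continuous top derivative. In order one, this corrects a criterion of R\'ios-Zertuche, to which we give a counterexample.
\end{abstract}
\tableofcontents

\section{Introduction}

We study which derivatives, of any order, a curve can have when it is constrained to lie in a convex set. We do so first in general and then for the cone of positive measures.

R\'ios-Zertuche \cite[Theorem 1]{RZ} proved that the initial velocities of continuous curves in a closed convex subset $C$ of a locally-convex space form the sequential closure of the tangent cone. In higher order there is an evident necessary condition: the Taylor polynomial of degree $k$ must lie at distance $o(t^k)$ from $C$. Our main results, Theorems \ref{thm:jets} and \ref{thm:sharp} in Section \ref{sec:curves}, show that in metrizable spaces \emph{this condition produces a $C^k$ curve in $C$ when $k=1$, $2$ or $\infty$, while for $3\leq k<\infty$ the optimal sufficient order of contact is $k^2/2$.} The case $k=\infty$ is a version of Borel's theorem inside an arbitrary convex set. We also give a necessary and sufficient dual criterion for every finite $k$, determine exactly the metrizable spaces in which contact of order $k$ always suffices, and allow the jets to be prescribed along a closed set of parameters.

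In Section \ref{sec:families} we turn to families $(\mu_t)_{t\geq0}$ of positive measures, differentiated against test functions. Theorem \ref{thm:families} describes their jets by an inequality of approximate positivity. Here the order $k^2/2$ can be lowered: \emph{contact of order $k+\alpha$ suffices, for any $\alpha>0$.} Examples \ref{ex:holder} and \ref{ex:borel} show that for $k\geq3$ this cannot be improved, and that Borel's theorem fails for positive measures.

The first-order case also needs attention. Theorem 4 of \cite{RZ} asserts that a distribution $\eta$ is the derivative of a family starting at $\mu$ as soon as $\langle\eta,f\rangle\geq0$ for all nonnegative $f\in C_c^\infty$ vanishing on $\supp\mu$. Example \ref{ex:plane} shows that this is false in the plane. The correct criterion, Corollary \ref{cor:first}, uses test functions of finite smoothness. The abstract Theorem 1 of \cite{RZ} is not affected.

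\paragraph{Earlier work.}
Contact conditions on Taylor polynomials define the higher-order tangent sets of optimization; see \cite{AF,Gorokhovik,Penot}. These definitions ask for nearby points of the set, with no smoothness in $t$. Smooth selection from convex sets, which may vary with the parameter, was studied for finite-dimensional targets by Fefferman, Israel and Luli \cite{FIL} and by Jiang, Luli and O'Neill \cite{JLO}. For a fixed convex set in finite dimension our problem is elementary, because there is a relative interior point; the difficulty here is the lack of one.

Our gluing procedure is the classical one of Whitney \cite{Whitney}. Using a new coordinate at each scale is a familiar way to build counterexamples; see \cite{Salas} for a recent instance. The gap between weak* closure and weak* sequential closure, which underlies Example \ref{ex:plane}, goes back to Banach and Mazurkiewicz; see \cite{Ostrovskii} for convex sets.

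\section{Curves in convex sets}
\label{sec:curves}

Let $V$ be a real Hausdorff locally-convex space and $C\subseteq V$ a nonempty convex set. We do not assume that $V$ is complete or that $C$ is closed, and integrals are taken in the completion of $V$. The letter $p$ always denotes a continuous seminorm. We write
\[\dist_p(v,C)=\inf_{x\in C}p(v-x),\qquad |\theta|_p=\sup_{p(v)\leq1}\theta(v),\]
and $V_p^*$ is the space of linear functionals $\theta$ with $|\theta|_p<\infty$.

For $1\leq k\leq\infty$, a \emph{$k$-jet} is a sequence of vectors $a_j\in V$, indexed by the integers $0\leq j\leq k$, with $a_0\in C$. Its Taylor polynomials are $T_l(t)=\sum_{j\leq l}a_jt^j/j!$. The jet is \emph{realizable} if there is a $C^k$ curve $c\colon[0,+\infty)\to C$ with $c^{(j)}(0)=a_j$ for all $j$. By Taylor's formula, a realizable jet satisfies, as $t\to0+$,
\begin{equation}\label{eq:contact}
\dist_p(T_l(t),C)=o(t^l)\quad\text{for all $p$ and all finite $l\leq k$.}
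\end{equation}
Put $\kappa(k)=\max(k,k^2/2)$.

\begin{thm}\label{thm:jets}
Assume in (a)--(c) that $V$ is metrizable.
\begin{enumerate}
\item[(a)] For $k\in\{1,2,\infty\}$, a $k$-jet is realizable if, and only if, it satisfies \eqref{eq:contact}.
\item[(b)] For finite $k$, a $k$-jet is realizable if, and only if, it is the jet at $0$ of a $C^k$ curve $\gamma\colon\R\to V$ with $\dist_p(\gamma(t),C)=o(t^{\kappa(k)})$ as $t\to0+$, for all $p$.
\item[(c)] For finite $k$, a $k$-jet is realizable if, and only if, for all $p$ and $\varepsilon>0$ there is $t_0>0$ such that
\begin{equation}\label{eq:dual}
\sum_{i=1}^N\Big(\inf_C\theta_i-\theta_i(T_k(t_i))\Big)\leq\varepsilon\int_0^\infty\Big|\sum_{i:\,t_i>s}(t_i-s)^{k-1}\theta_i\Big|_p\,ds
\end{equation}
for all $N$, all $t_1,\dots,t_N\in(0,t_0)$ and all $\theta_1,\dots,\theta_N\in V_p^*$.
\item[(d)] For arbitrary $V$, a $1$-jet is realizable if, and only if, $a_1$ is in the sequential closure of $\R_{>0}(C-a_0)$.
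\end{enumerate}
In each case the curve can be taken to be $C^\infty$ on $(0,+\infty)$.
\end{thm}

Part (d) is \cite[Theorem 1]{RZ}, with a $C^1$ curve in place of a continuous one. The next result shows that the values of $k$ in (a) and the exponent in (b) are the right ones.

\begin{thm}\label{thm:sharp}
Let $V$ be metrizable and $3\leq k<\infty$.
\begin{enumerate}
\item[(a)] If $V/\ker p$ is finite-dimensional for every $p$, then every $k$-jet satisfying \eqref{eq:contact} is realizable.
\item[(b)] Otherwise, there are a closed convex set $C\subset V$ and a $k$-jet that is not realizable, although $\dist_p(T_k(t),C)=o(t^r)$ for all $p$ and all $r<k^2/2$. If $V$ is an infinite-dimensional Banach space, one can even have $\dist(T_k(t),C)=O(t^{k^2/2})$.
\end{enumerate}
\end{thm}

We need two lemmas, which we state for several parameters. Fix an even function $\zeta\geq0$ in $C_c^\infty(\R^d)$, supported in the open unit ball and of integral $1$, and let $\zeta_h(u)=h^{-d}\zeta(u/h)$. For an open set $\Omega\subsetneq\R^d$, put
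\[\delta(u)=\dist(u,\R^d\setminus\Omega),\qquad \tau_n=2^{-n},\qquad U_n=\{\tau_n/2<\delta<3\tau_n\}.\]
Given $p$, a compact set $K\subset\R^d$ and an integer $l\geq1$, let
\[[f]_n=\max_{|\beta|\leq l}\ \tau_n^{|\beta|-l}\sup_{U_n\cap K}p(\partial^\beta f).\]
For curves we take $\Omega=(0,+\infty)$, so that $U_n=(\tau_n/2,3\tau_n)$.

\begin{lem}\label{lem:glue}
Let $\gamma\colon\R^d\to V$ be $C^k$, $1\leq k\leq\infty$. Suppose that for large $n$ there are smooth maps $c_n\colon U_n\to C$ with $[c_n-\gamma]_n\to0$ for every triple $(p,K,l)$ with $l\leq k$. Then there is a $C^k$ map $c\colon\R^d\to V$ that is smooth on $\Omega$, sends $\Omega$ into $C$, and has the same derivatives of orders $0$ to $k$ as $\gamma$ outside $\Omega$.

If $V$ is metrizable, the maps $c_n$ may be allowed to depend on $(p,K,l)$.
\end{lem}
\begin{proof}
Let $\chi_n=\zeta_{\tau_n/4}*\mathbf 1_{\{\delta>\tau_n\}}$. This function equals $0$ where $\delta\leq3\tau_n/4$ and $1$ where $\delta\geq5\tau_n/4$. Hence $\psi_n=\chi_n-\chi_{n-1}$ is nonnegative and supported in $U_n$, and $\partial^\beta\psi_n=O(\tau_n^{-|\beta|})$. Fix $a\in C$ and a large $n_0$, and set
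\[c=\chi_{n_0}a+\sum_{n>n_0}\psi_nc_n\quad\text{on }\Omega,\qquad c=\gamma\quad\text{outside }\Omega.\]
On $\Omega$ this is a locally finite convex combination, so it is smooth with values in $C$. Each point lies in at most three of the $U_n$, so the Leibniz rule gives
\[p(\partial^\beta(c-\gamma)(u))=o(\delta(u)^{l-|\beta|}),\qquad|\beta|\leq l,\]
as $\delta(u)\to0$, uniformly for $u\in\Omega\cap K$. Thus these derivatives, extended by zero, are continuous, and those with $|\beta|<l$ have derivative zero at every point outside $\Omega$. This proves the first assertion.

If $V$ is metrizable, choose an increasing sequence of triples $(p_i,K_i,l_i)$ that eventually dominates every triple, and let $c_n^i$ be the corresponding maps. Choose $N_1<N_2<\cdots$ so that $[c^i_n-\gamma]_n\leq1/i$ for the $i$-th triple when $n\geq N_i$. Since $[\,\cdot\,]_n$ increases with the triple, the maps $c_n=c_n^i$, $N_i\leq n<N_{i+1}$, work for all triples.
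\end{proof}

\begin{lem}\label{lem:average}
Let $G\colon\R^d\to V$ be continuous, $B\subset\R^d$ bounded, $h>0$, and
\[\rho>\sup\{\dist_p(G(u),C):\dist(u,B)\leq2h\}.\]
There is a smooth map $y\colon\R^d\to C$ such that, for all $\beta$,
\[p(\partial^\beta(y-\zeta_h*G))\leq\|\partial^\beta\zeta\|_{L^1}\,\rho\,h^{-|\beta|}\quad\text{on }B.\]
\end{lem}
\begin{proof}
By uniform continuity, there is a map $x\colon\R^d\to C$, constant on the cubes of a fine grid, with $p(x-G)\leq\rho$ within distance $h$ of $B$. Let $y=\zeta_h*x$. Locally, $y$ is a convex combination of finitely many points of $C$ with smooth coefficients. The estimate follows from $\partial^\beta(y-\zeta_h*G)=(\partial^\beta\zeta_h)*(x-G)$.
\end{proof}

The first moments of $\zeta$ vanish. So if $\gamma$ is $C^k$ with $k$ finite, Taylor's formula gives, uniformly on compact sets as $h\to0$,
\begin{equation}\label{eq:mollify}
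p(\partial^\beta(\zeta_h*\gamma-\gamma))=
\begin{cases}O(h^2),&|\beta|\leq k-2,\\ o(h^{k-|\beta|}),&|\beta|\in\{k-1,k\}.\end{cases}
\end{equation}
For a polynomial the bound is $O(h^2)$ for every $\beta$. This is where $k^2/2$ comes from: the averaging must be done at a scale $h$ with $h^2=o(t^k)$, and $k$ derivatives then cost a factor $h^{-k}$.

\begin{proof}[Proof of Theorem \ref{thm:jets}]
(b) A realizing curve, extended by $T_k$ to $t<0$, can serve as $\gamma$. Conversely, given $\gamma$, fix $p$, $K$ and $0<\varepsilon<1/8$, and let $h=\varepsilon\tau_n^{\kappa(k)/k}$. Then $h\leq\tau_n/8$ and $h^2\leq\varepsilon^2\tau_n^k$. Within distance $2h$ of $U_n$ we have $\tau_n/4\leq\delta\leq4\tau_n$. Hence Lemma \ref{lem:average} applies to $G=\gamma$ and $B=U_n\cap K$ with $\rho=o(h^k)$, and gives $y_n$ with
\[p(\partial^\beta(y_n-\zeta_h*\gamma))=o(h^{k-|\beta|})\quad\text{on }U_n\cap K.\]
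Together with \eqref{eq:mollify}, this yields $\limsup_n[y_n-\gamma]_n\leq A\varepsilon^2$ for $l=k$, with $A$ independent of $\varepsilon$. Letting $\varepsilon$ tend to $0$ slowly with $n$, we obtain the maps required by Lemma \ref{lem:glue}.

(a) We have noted that \eqref{eq:contact} is necessary. For $k=1,2$ we have $\kappa(k)=k$, and we apply (b) to $\gamma=T_k$.

For $k=\infty$ we start with Borel's construction. Let $p_1\leq p_2\leq\cdots$ define the topology, let $\chi\in C_c^\infty(\R)$ equal $1$ near $0$, and put
\[\gamma(t)=a_0+\sum_{j\geq1}\chi(R_jt)\,a_jt^j/j!.\]
Here $R_j\geq j$ is so large that the derivatives of order less than $j$ of the $j$-th term have $p_j$-seminorm at most $2^{-j}$. Then $\gamma$ is smooth and has the given jet. Its derivatives take values in $V$, since the sum is locally finite away from $0$. By \eqref{eq:contact}, $\dist_p(\gamma(t),C)=o(t^r)$ for every $r$. The proof of (b) therefore provides maps $c_n$ for every triple $(p,K,l)$, and Lemma \ref{lem:glue} applies with $k=\infty$.

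(c) Let $\Theta(s)=\sum_{i:\,t_i>s}(t_i-s)^{k-1}\theta_i$. If $c$ realizes the jet, the left side of \eqref{eq:dual} is at most
\[\sum_i\theta_i\big(c(t_i)-T_k(t_i)\big)=\frac1{(k-1)!}\int_0^{t_0}\Theta(s)\big(c^{(k)}(s)-a_k\big)\,ds.\]
So \eqref{eq:dual} follows from the continuity of $c^{(k)}$.

Conversely, fix $p$ and $\varepsilon$, and take $t_0$ as in the statement. Let $\mathcal G$ be the convex set of curves
\[g(t)=\int_0^t(t-s)^{k-1}w(s)\,ds,\]
where $w$ is a $V$-valued step function with finitely many steps and $p(w)\leq\varepsilon$. Since $\Theta$ is piecewise continuous for the norm $|\cdot|_p$,
\begin{equation}\label{eq:support}
\sup_{g\in\mathcal G}\sum_i\theta_i(g(t_i))=\sup_w\int_0^\infty\Theta(s)(w(s))\,ds=\varepsilon\int_0^\infty|\Theta(s)|_p\,ds.
\end{equation}
Given $t_1,\dots,t_N\in(0,t_0)$, consider the convex set
\[D=\{(T_k(t_i)+g(t_i)-x_i)_{i=1}^N:\ g\in\mathcal G,\ x_i\in C\}\subseteq V^N.\]
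If $D$ were at positive distance from $0$ for the seminorm $\max_ip(v_i)$, the Hahn--Banach theorem would give $\theta_i\in V_p^*$ with $\sup_{v\in D}\sum_i\theta_i(v_i)<0$. By \eqref{eq:support}, this contradicts \eqref{eq:dual}. So the distance is zero.

Let $4\tau_n<\min(t_0,1)$ and $h=\tau_n^k/8$. The curves $T_k+g$ have a common Lipschitz constant for $p$ on $[0,1]$. Taking the $t_i$ to be a fine grid in $[\tau_n/4,4\tau_n]$, we thus find $g\in\mathcal G$ with $\dist_p(T_k+g,C)\leq h^{k+1}$ on this interval. Apply Lemma \ref{lem:average} to $G=T_k+g$ with $B=U_n$ and $\rho=2h^{k+1}$, and write
\[y_n-T_k=(y_n-\zeta_h*G)+(\zeta_h*T_k-T_k)+\zeta_h*g.\]
For $j\leq k$, the $j$-th derivatives of the three terms are bounded on $U_n$ by $O(h^{k+1-j})$, $O(h^2)$ and $(k-1)!\,\varepsilon(4\tau_n)^{k-j}$, respectively. Hence $\limsup_n[y_n-T_k]_n\leq4^k(k-1)!\,\varepsilon$, and we conclude as in (b).

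(d) Necessity follows by taking difference quotients. Conversely, let $v_i\to a_1$ with $v_i\in\R_{>0}(C-a_0)$. If $i(n)\to\infty$ slowly enough, then $c_n(t)=a_0+tv_{i(n)}$ maps $U_n$ into $C$ for large $n$. Since $[c_n-T_1]_n\leq3p(v_{i(n)}-a_1)\to0$ for every $p$, the first assertion of Lemma \ref{lem:glue} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Fix $p$, and let $\pi$ be the projection onto the finite-dimensional normed space $V/\ker p$. An affine function vanishing on $\pi(C)$ sends $\pi T_k$ to a polynomial of degree at most $k$ that is $o(t^k)$, hence to zero. So $\pi T_k$ takes values in the affine hull of $\pi(C)$. Let $W$ be the direction space of this hull. Choose points of $C$ that project to an affine basis of the hull, and let $q$ be their barycenter. These points determine a linear map $L\colon W\to V$ with $\pi L=\mathrm{id}$, and there is $r>0$ such that $q+Lw\in C$ whenever $\|w\|\leq r$.

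Lemma \ref{lem:average} with $h=\tau_n^k/8$, together with \eqref{eq:mollify}, gives smooth $y_n\colon U_n\to C$ with $p(y_n-T_k)\leq r\lambda_n$, where $0<\lambda_n=o(\tau_n^k)$. For large $n$, the map
\[c_n=(1-\lambda_n)y_n+\lambda_n\Big(q+\frac{1-\lambda_n}{\lambda_n}L\pi(T_k-y_n)\Big)\]
takes values in $C$, and $\pi(c_n-T_k)=\lambda_n\pi(q-T_k)$. Thus $[c_n-T_k]_n\to0$, and Lemma \ref{lem:glue} applies.

(b) Let $V/\ker p_0$ be infinite-dimensional. There are vectors $e_n$ and linear functionals $\theta_n$, $n\geq1$, with $\theta_n(e_m)=\delta_{nm}$ and $|\theta_n|\leq p_0$. Indeed, choose inductively $e_n\in\bigcap_{m<n}\ker\theta_m$ with $p_0(e_n)>0$, obtain $\theta_n$ from the Hahn--Banach theorem, and rescale the pair. In a Banach space we may also assume that $(e_n)$ is bounded: by Mazur's theorem there is a normalized basic sequence, and its coefficient functionals are uniformly bounded \cite[Chapter 1]{AK}.

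Take $b\in C_c^\infty((-1,k+1))$ with $|b|\leq1$ and $b(j)=(-1)^j$ for $j=0,\dots,k$. Since $(-1)^jb$ has a maximum at $j$, there is $A>0$ with
\begin{equation}\label{eq:bump}
(-1)^jb(u)\geq1-A(u-j)^2,\qquad u\in\R,\quad j=0,\dots,k.
\end{equation}
Choose $0<t_{n+1}<t_n/4<1/8$ so small that $t_n^{1/n}e_n\to0$ in $V$ and that $h_n=t_n^{k/2}$ satisfies $(k+1)h_n\leq t_n/2$. Define
\[T(t)=te_1+t^2e_2,\qquad x(t)=T(t)+\sum_{n\geq3}h_n^k\,b\Big(\frac{t-t_n}{h_n}\Big)e_n,\]
and let $C$ be the closed convex hull of $x([0,1])$. The terms of the sum are supported in the disjoint intervals $[t_n/2,2t_n]$, and $h_n^k=t_n^{k^2/2}$. So $T$ has the stated contact with $C$.

For $s\in\R$, let $\ell_s=\theta_2-2s\theta_1+s^2$, so that $\ell_s(x(t))=\ell_s(T(t))=(t-s)^2$. For $n\geq3$, $0\leq j\leq k$ and $s=t_n+jh_n$, the affine inequality
\[(-1)^j\theta_n(v)\geq h_n^k\big(1-Ah_n^{-2}\ell_s(v)\big)\]
holds on $x([0,1])$ by \eqref{eq:bump}, and therefore on $C$.

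Suppose that $c$ realizes the $k$-jet of $T$. Then $\ell_s(c(s))=o(s^k)=o(h_n^2)$, so for large $n$
\[(-1)^j\theta_n(c(t_n+jh_n))\geq h_n^k/2,\qquad j=0,\dots,k.\]
The $k$-th difference of $\theta_n\circ c$ at these points has absolute value at least $2^{k-1}h_n^k$. By the mean value theorem for differences, there are $\xi_n\to0$ with
\[p_0(c^{(k)}(\xi_n))\geq|\theta_n(c^{(k)}(\xi_n))|\geq2^{k-1}.\]
This is impossible, because $c^{(k)}$ is continuous and $c^{(k)}(0)=0$.
\end{proof}

The same method gives an extension theorem of Whitney type.

\begin{coro}\label{cor:whitney}
Let $V$ be metrizable, let $E\subset\R^d$ be closed and nonempty, and let $\gamma\colon\R^d\to V$ be $C^k$, $1\leq k\leq\infty$, with $\gamma(E)\subseteq C$. Suppose that, for all $p$ and all finite $l\leq k$,
\[\dist_p(\gamma(u),C)=o(\dist(u,E)^{\kappa(l)})\quad\text{as }\dist(u,E)\to0,\]
uniformly on compact sets. Then some $C^k$ map $c\colon\R^d\to C$ has the same derivatives of orders $0$ to $k$ as $\gamma$ on $E$. For $k\in\{1,2,\infty\}$ the hypothesis is also necessary.
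\end{coro}
\begin{proof}
The construction in the proof of Theorem \ref{thm:jets}(b) applies to $\Omega=\R^d\setminus E$ for each finite $l\leq k$, and Lemma \ref{lem:glue} gives $c$. For necessity, apply Taylor's formula to $c-\gamma$ at a point of $E$ nearest to $u$.
\end{proof}

\begin{rmk}
Metrizability cannot be dropped from Theorem \ref{thm:jets}(a). For $k=1$ and $k=\infty$ this is shown by Examples \ref{ex:plane} and \ref{ex:borel}.

For $k=2$, let $V$ be $\ell^2$ with its weak topology and standard basis. Repeat the construction of Theorem \ref{thm:sharp}(b) with amplitudes $t_n^2$ in place of $h_n^k$ and with $h_n=t_n/L_n$, where $L_n$ takes every integer value $L\geq6$ infinitely often. Then $(x(t)-T(t))/t^2\to0$ weakly, so \eqref{eq:contact} holds. Along the indices with $L_n=L$, the same argument gives $\|c''(\xi_n)\|\geq2L^2$ for large $n$. But a weakly continuous map is bounded on $[0,1]$.
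\end{rmk}

\section{Families of positive measures and probabilities}
\label{sec:families}
\subsection{Characterization}

Let $P$ be a second countable smooth manifold without boundary, of dimension $d\geq1$. For compact $K\subseteq P$, let $C_K^\infty$ be the Fr\'echet space of smooth functions supported in $K$, with $C^m$ norms $\|\cdot\|_m$. A \emph{family} will mean a family $(\mu_t)_{t\geq0}$ of positive Radon measures on $P$. It is \emph{weakly $C^k$} if $t\mapsto\int\phi\,d\mu_t$ is $C^k$ for every $\phi\in C_c^\infty(P)$. It is \emph{weakly $C^{k+}$} if, moreover, the $k$-th derivative of each such function is H\"older continuous near $0$, with an exponent that may depend on $\phi$.

Fix a finite $k\geq1$, a positive Radon measure $\eta_0=\mu$ and distributions $\eta_1,\dots,\eta_k$, and let $T(t)=\sum_{j\leq k}\eta_jt^j/j!$. A family \emph{has expansion $T$} if $\mu_0=\mu$ and
\[\int\phi\,d\mu_t=\langle T(t),\phi\rangle+o(t^k)\quad\text{for all }\phi\in C_c^\infty(P).\]
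For a weakly $C^k$ family, this means that its derivatives at $0$ are the $\eta_j$.

\begin{thm}\label{thm:families}
Consider the following condition: for every compact $K\subseteq P$ there are an integer $m$ and a function $\omega\geq0$, tending to $0$ as $t\to0+$, such that for all small $t>0$
\begin{equation}\label{eq:positive}
\langle T(t),f\rangle\geq-t^k\omega(t)\|f\|_m\quad\text{for all nonnegative }f\in C_K^\infty.
\end{equation}
\begin{enumerate}
\item[(a)] A family with expansion $T$ exists if, and only if, the condition holds.
\item[(b)] If $k\leq2$, such a family can then be taken to be weakly $C^k$.
\item[(c)] For every $k$, a weakly $C^{k+}$ family with expansion $T$ exists if, and only if, the condition holds with $\omega(t)=t^\alpha$ for some $\alpha=\alpha(K)>0$.
\end{enumerate}
If $\mu$ is a probability and $\eta_1,\dots,\eta_k$ have compact support and annihilate the constants, these families can be taken to consist of probabilities.
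\end{thm}

\begin{proof}
\emph{Necessity.} Let $e(t)=\mu_t-T(t)$, so that $\langle T(t),f\rangle\geq-\langle e(t),f\rangle$ for $f\geq0$. The space $C_K^\infty$ is the union of the closed, convex, symmetric sets
\[\{\phi:|\langle e(t),\phi\rangle|\leq Nt^k\text{ for }0<t\leq1/N\},\qquad N=1,2,\dots\]
By Baire's theorem one of them is a neighborhood of $0$. So there are $A$ and $m$ such that, for small $t$,
\begin{equation}\label{eq:baire}
|\langle e(t),\phi\rangle|\leq At^k\|\phi\|_m,\qquad\phi\in C_K^\infty.
\end{equation}
The unit ball of $\|\cdot\|_{m+1}$ is totally bounded for $\|\cdot\|_m$. Hence the pointwise convergence $t^{-k}e(t)\to0$ is uniform on that ball, which proves \eqref{eq:positive} with $m+1$ in place of $m$. For a weakly $C^{k+}$ family, apply Baire's theorem with $Nt^{k+1/N}$ in place of $Nt^k$, and absorb the constant by decreasing the exponent.

\emph{Reduction to the torus.} Take a locally finite cover of $P$ by relatively compact charts, each identified with an open subset of $\mathbb T^d$, and a subordinate partition of unity $(\psi_i)$. Each $\psi_iT$ satisfies the condition on $\mathbb T^d$. Suppose that $(\mu^i_t)$ is a family on $\mathbb T^d$ with expansion $\psi_iT$. Let $\chi_i\geq0$ be smooth, compactly supported in the chart, and equal to $1$ near $\supp\psi_i$. Then $\sum_i\chi_i\mu_t^i$ has expansion $T$ and inherits the weak regularity of the summands. So we may assume that $P=K=\mathbb T^d$.

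Let $C$ be the cone of positive measures, and let $|\cdot|_s$ be the norm of the Sobolev space $H^s(\mathbb T^d)$. Choose $s>m+d/2$ so large that all the $\eta_j$ lie in $H^{-s}$. The dual cone of $C\subset H^{-s}$ consists of the nonnegative functions in $H^s$, among which the smooth ones are dense by mollification. The Hahn--Banach theorem and the embedding $H^s\subset C^m$ give
\begin{equation}\label{eq:sobolev}
\dist_{H^{-s}}(T(t),C)=\sup_{f\geq0,\ |f|_s\leq1}\big(-\langle T(t),f\rangle\big)=O(t^k\omega(t)).
\end{equation}
For (a), let $\mu_t$ be the point of the closed convex set $C$ nearest to $T(t)$. For (b), apply Theorem \ref{thm:jets}(a) in $H^{-s}$.

\emph{Sufficiency in} (c). We correct the low frequencies using Lebesgue measure, and make the high frequencies small by weakening the norm. We may assume $\alpha\leq1$. By \eqref{eq:sobolev}, \eqref{eq:mollify} and Lemma \ref{lem:average} with $h=\tau_n^{k+1}/8$, there are smooth curves $y_n\colon U_n\to C$ with
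\begin{equation}\label{eq:rough}
|\partial_t^j(y_n-T)|_{-s}=O\big(\tau_n^{k+\alpha-(k+1)j}\big),\qquad0\leq j\leq k+1.
\end{equation}
Let $N=\tau_n^{-\alpha/(2s+2d)}$, and let $S_N$ be the projection onto the Fourier modes of frequency at most $N$. For $\xi\in H^{-s}$ and $s'\geq s$, we have
\[\|S_N\xi\|_{L^\infty}\leq AN^{s+d}|\xi|_{-s},\qquad|(1-S_N)\xi|_{-s'}\leq N^{s-s'}|\xi|_{-s},\]
with $A$ independent of $N$. By the first inequality,
\[\lambda_n=\sup_{t\in U_n}\|S_N(T(t)-y_n(t))\|_{L^\infty}=O(\tau_n^{k+\alpha/2}).\]
The smooth curve $c_n=y_n+\big(S_N(T-y_n)+\lambda_n\big)dx$ takes values in $C$, and
\[c_n-T=(1-S_N)(y_n-T)+\lambda_n\,dx.\]
Fix $s'$, independent of $n$, so large that $N^{s-s'}\leq\tau_n^{(k+1)^2}$. Then \eqref{eq:rough} gives $|\partial_t^j(c_n-T)|_{-s'}=O(\tau_n^{k+\alpha/2})$ on $U_n$ for all $j\leq k+1$.

Lemma \ref{lem:glue} now produces a $C^k$ curve $c$ in $C\subset H^{-s'}$ with the jet of $T$. By its defining formula and the Leibniz rule,
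\[|\partial_t^j(c-T)(t)|_{-s'}=O(t^{k+\alpha/2-j}),\qquad j\leq k+1.\]
It follows that $|c^{(k)}(t)-c^{(k)}(t')|_{-s'}=O((t-t')^{\alpha/2})$ for small $0\leq t'<t$: use $j=k$ if $t'\leq t/2$, and $j=k+1$ otherwise. So $\mu_t=c(t)$ is weakly $C^{k+}$.

\emph{Probabilities.} Take $\chi\in C_c^\infty(P)$ with $0\leq\chi\leq1$ and $\chi=1$ near the supports of $\eta_1,\dots,\eta_k$. The family $\chi\mu_t+(1-\chi)\mu$ still has expansion $T$. Its total mass is $1+o(t^k)$ and has the regularity of $\int\chi\,d\mu_t$. Reparameterize by a smooth nonnegative function with small range that equals $t$ near $0$, so that the mass stays positive, and divide by the mass.
\end{proof}

In order one the criterion takes a simpler form.

\begin{coro}\label{cor:first}
A distribution $\eta$ is the derivative at $t=0+$ of a family starting at $\mu$ if, and only if, the following holds. For every compact $K\subseteq P$ there is a finite $m$, at least the order of $\eta$ on a neighborhood of $K$, such that $\langle\eta,f\rangle\geq0$ for all nonnegative $f$ of class $C^m$ that are supported in $K$ and vanish on $\supp\mu$. The family can then be taken to be weakly $C^1$.
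\end{coro}
\begin{proof}
Suppose that the family exists. Apply \eqref{eq:positive} to $T(t)=\mu+t\eta$ on a compact neighborhood of $K$, increasing $m$ if necessary. By mollification the inequality extends to nonnegative $C^m$ functions $f$ supported in $K$. If $f$ vanishes on $\supp\mu$, it reads $\langle\eta,f\rangle\geq-\omega(t)\|f\|_m$, and we let $t\to0$.

Conversely, let $m$ be as in the statement, and suppose that \eqref{eq:positive} holds with $m+1$ for no $\omega$. Then there are $\varepsilon>0$, $t_i\to0+$ and nonnegative $f_i\in C_K^\infty$ with $\|f_i\|_{m+1}\leq1$ and
\[\int f_i\,d\mu+t_i\langle\eta,f_i\rangle\leq-\varepsilon t_i.\]
In particular $\langle\eta,f_i\rangle\leq-\varepsilon$ and $\int f_i\,d\mu=O(t_i)$. A subsequence converges in $C^m$ to a function $f\geq0$ with $\int f\,d\mu=0$ and $\langle\eta,f\rangle\leq-\varepsilon$. Since $f$ vanishes on $\supp\mu$, this is a contradiction. Hence Theorem \ref{thm:families}(b) applies.
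\end{proof}

\subsection{Examples and remarks}

\begin{example}\label{ex:plane}
\emph{In Corollary \ref{cor:first}, $C^m$ cannot be replaced by $C^\infty$.} Let $P=\R^2$. For $m\geq2$, let $D_m$ be the open disc with center $z_m=(2^{-m},0)$ and radius $2^{-m-2}$. These discs are disjoint. With $x_+=\max(x,0)$, consider the arcs
\[\Gamma_m=\{z_m+(x,x_+^{m+1}):|x|\leq2^{-m-4}\}\subset D_m.\]
Let $\mu$ be a probability with support $\{0\}\cup\bigcup_m\Gamma_m$, and let
\[\langle\eta,f\rangle=-\sum_{m\geq2}2^{-m}\,\partial_y^2f(z_m).\]
This is a compactly supported distribution of order $2$, and $\langle\eta,1\rangle=0$.

Let $f\geq0$ be smooth and vanish on $\supp\mu$. Use coordinates centered at $z_m$. The function $F=\partial_yf$ vanishes on $\Gamma_m$, because $f$ attains its minimum there. Thus $F(x,0)=0$ for small $x\leq0$, and by smoothness $F(x,0)=O(|x|^{m+2})$. As $x\to0+$,
\[0=F(x,x^{m+1})=F(x,0)+x^{m+1}\big(\partial_yF(0,0)+o(1)\big).\]
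Therefore $\partial_y^2f(z_m)=0$ for every $m$, and $\langle\eta,f\rangle=0$.

On the other hand, let $\chi_m\in C_c^\infty(D_m)$ be nonnegative and equal to $1$ near $z_m$. In the same coordinates, $f_m=\chi_m\cdot(y-x_+^{m+1})^2$ is a nonnegative $C^m$ function vanishing on $\supp\mu$, and $\langle\eta,f_m\rangle=-2^{1-m}<0$. All the $f_m$ are supported in the closed unit disc. By Corollary \ref{cor:first}, no family starting at $\mu$ has derivative $\eta$.
\end{example}

\begin{rmk}
Example \ref{ex:plane} contradicts the sufficiency assertions of \cite[Theorem 4 and Corollary 13]{RZ} and \cite[Theorem 7]{RZ14}. The argument in \cite{RZ} treats a ball for a dual $C^n$ seminorm as a weak* open set, which it is not. The condition stated there describes the closure of the tangent cone, and the example shows that the sequential closure can be smaller.
\end{rmk}

In the next two examples $P=\R$. Fix $F\in C_c^\infty((1,2))$ with $0\leq F\leq1$ and $F=1$ on $[5/4,7/4]$. The functions $F_n(x)=F(2^nx)$, $n\geq1$, have disjoint supports in $K=[0,1]$, and $F_n=1$ on $J_n=2^{-n}[5/4,7/4]$.

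\begin{example}\label{ex:holder}
\emph{For $k\geq3$, no rate slower than every power of $t$ guarantees a weakly $C^k$ family.} Let $\omega\colon(0,1)\to(0,1)$ be nondecreasing, with $\omega(t)\to0$ and $\omega(t)=t^{o(1)}$ as $t\to0$. We construct $T$ that satisfies \eqref{eq:positive} with this $\omega$ and $m=0$, but is not the expansion of a weakly $C^k$ family.

Choose $0<t_{n+1}<t_n/2<1/4$ so small that
\[R_n=\lceil\omega(t_n)^{-2}\rceil,\qquad h_n=t_n^{k/2}R_n^{3/4}\]
satisfy $R_n\geq2^{n^2}$ and $(2R_n+1)h_n<t_n$. This is possible because $R_n=t_n^{-o(1)}$ and $k>2$. Let $z_{n,1},\dots,z_{n,R_n}$ be equally spaced points running from one endpoint of $J_n$ to the other. Put $s_{n,i}=t_n+2ih_n$ and
\[T(t)=\sum_n\sum_{i=1}^{R_n}R_n^{-2}\big((t-s_{n,i})^2-h_n^2\big)\,\delta_{z_{n,i}}.\]
This is a quadratic polynomial whose coefficients are finite signed measures, and $T(0)\geq0$. At each time $t$ at most one weight is negative. If it belongs to the $n$-th block, then $t_n<t<2t_n$, and its absolute value is at most $t_n^kR_n^{-1/2}\leq t^k\omega(t)$. This proves \eqref{eq:positive}.

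Suppose that a weakly $C^k$ family has expansion $T$, and let $e(t)=\mu_t-T(t)$. By the Banach--Steinhaus theorem there are $A$ and $m$ with
\[\Big|\frac d{dt}\langle e(t),\phi\rangle\Big|\leq At^{k-1}\|\phi\|_m,\qquad0<t\leq1,\quad\phi\in C_K^\infty.\]
Using a partition of unity at the scale of the spacing, write $F_n=\sum_if_{n,i}$ with smooth $f_{n,i}\geq0$ such that $f_{n,i}(z_{n,j})=\delta_{ij}$ and $\|f_{n,i}\|_m=O((2^nR_n)^m)=t_n^{-o(1)}$. The positivity of $\mu_{s_{n,i}}$ gives $\langle e(s_{n,i}),f_{n,i}\rangle\geq t_n^kR_n^{-1/2}$. Summing over $i$ and using $s_{n,i}-t_n\leq2R_nh_n$, we get
\begin{align*}
t_n^kR_n^{1/2}&\leq\langle e(t_n),F_n\rangle+\sum_i\langle e(s_{n,i})-e(t_n),f_{n,i}\rangle\\
&\leq O(2^{nm}t_n^k)+t_n^{k-1+k/2-o(1)}.
\end{align*}
Since $k>2$, this forces $R_n^{1/2}=O(2^{nm})$, contradicting $R_n\geq2^{n^2}$.
\end{example}

\begin{example}\label{ex:borel}
\emph{Borel's theorem fails for positive measures.} We construct a polynomial $T$ of degree $4$ and a family $(\nu_t)$ such that
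\begin{equation}\label{eq:flat}
\int\phi\,d\nu_t=\langle T(t),\phi\rangle+O(t^N)\quad\text{for all $N$ and all }\phi\in C_c^\infty(\R),
\end{equation}
while no weakly $C^1$ family satisfies \eqref{eq:flat}. Note that, by Theorem \ref{thm:families}, each finite jet of $T$, of order $k$ say, is attained by a weakly $C^{k+}$ family.

Let $L_n$ take every integer value $L\geq2$ infinitely often. For each $n$, write $L=L_n$ and $M=5L$, let $z$ be the midpoint of $J_n$, and let $r=r_n\in(0,1/4)$ be a number to be chosen. Put
\[\Delta=2^{-M-n}\sum_{i=0}^M(-1)^i\binom Mi\delta_{z+ir^2}.\]
Let $\sigma$ be the signed measure on $\{z+ir:0\leq i\leq n\}$ that has the same moments of degree at most $n$ as $\Delta$. In the coordinate $(x-z)/r$, the moments of $\Delta$ vanish in degrees less than $M$ and are $O(r^M)$ in the remaining degrees up to $n$. Lagrange interpolation and Taylor's formula thus give a constant $A_n\geq1$, independent of $r$, with
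\[|\sigma|(\R)\leq A_nr^M,\qquad|\langle\Delta-\sigma,\phi\rangle|\leq A_nr^m\|\phi\|_m\quad(m\leq n).\]
Choose $r_n\leq\min(A_n^{-2},2^{-n^2})$, with $r_{n+1}<r_n/4$ and $[z-r,z+(n+M)r]\subset J_n$. Define
\[s=\frac{t-r}{r^L},\qquad B_n(t)=2|\Delta|+s\sigma+s^2(1-s)^2|\sigma|,\qquad T=\sum_nB_n.\]
The coefficients of $B_n$ have total variation $O(2^{-n}+A_nr^{M-4L})=O(2^{-n})$, so the sum converges.

If $|s|\geq2$, then $s^2(1-s)^2\geq|s|$ and $B_n(t)\geq0$. If $|s|<2$, then $B_n(t)+s(\Delta-\sigma)\geq0$. In the second case $r/2<t<3r/2$, so for each $t$ it occurs for at most one $n$. Let $\nu_t=T(t)+s(\Delta-\sigma)$ if there is such an $n$, and $\nu_t=T(t)$ otherwise. This is a family of positive measures. It satisfies \eqref{eq:flat}, since $A_nr^m\leq r^{m-1/2}$.

Suppose that a weakly $C^1$ family $(\mu_t)$ also satisfies \eqref{eq:flat}. By the Banach--Steinhaus theorem, there are $A$ and $m_1$ with
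\begin{equation}\label{eq:lipschitz}
|\langle\mu_t-\mu_{t'},\phi\rangle|\leq A|t-t'|\,\|\phi\|_{m_1},\qquad t,t'\in[0,1],\quad\phi\in C_K^\infty.
\end{equation}
Fix $L\geq2m_1+2$, and let $n\to\infty$ through the indices with $L_n=L$. Take $b\in C_c^\infty((-1,1))$ with $b(0)=1$. As in the proof of the Chebyshev--Markov--Stieltjes inequalities, we enclose $b$ between polynomials. Let $H$ be its Hermite interpolant at the double nodes $0,\dots,M$. By the remainder formula, for a large constant $A'$ the polynomials
\[Q_\pm(u)=H(u)\pm A'\prod_{i=0}^M(u-i)^2\]
satisfy $Q_-\leq b\leq Q_+$ on $\R$, with equality at the nodes.

Put $u=(x-z)/r^2$. Then $F_nQ_-(u)\leq b(u)\leq F_nQ_+(u)$, and for every fixed $m$
\[\|F_nQ_\pm(u)\|_m=O(2^{nm}r^{-4M-4})=O(r^{-4M-5}).\]
The proof of \eqref{eq:baire}, applied to $\mu_t-\nu_t$ with exponent $4M+6$, gives $\langle\mu_t-\nu_t,F_nQ_\pm(u)\rangle=O(r)$ at the times $t=r+sr^L$, $s\in\{0,1\}$. At these times $\nu_t$ equals $2|\Delta|+s\Delta$ on the support of $F_n$, so it integrates both $F_nQ_\pm(u)$ to $(2+s)2^{-M-n}$. Hence
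\[\langle\mu_{r+r^L}-\mu_r,b(u)\rangle=2^{-M-n}+O(r).\]
By \eqref{eq:lipschitz}, the left side is $O(r^{L-2m_1})=O(r)$. This contradicts $r\leq2^{-n^2}$.
\end{example}

\end{document}
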